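# The Memory Cost of Deterministic Page-by-Page Representative Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Geyik, Ambler and Kenthapadi re-rank candidates so that a group with share $p_i$ of the qualified pool holds at least $\lfloor kp_i\rfloor$ of the top $k$ positions, for every $k$. We ask how much of this guarantee survives when results are served page by page, and each request sees only the candidates not yet shown and a state left by the previous request. We consider deterministic rankers for $\ell\ge2$ disjoint groups that follow score order within each group. The pool changes only by losing the candidates shown.

For any fixed page size, keeping the guarantee on pools of all sizes requires at least $(\ell-1)!$ states, and $(8\ell)^\ell$ states suffice. With no state the guarantee is unattainable: the worst-case shortfall from $kp_i$ is at least $2-1/\ell$. Our main construction shows that this loss is nevertheless bounded. A stateless polynomial-time ranker gives every group between $\lfloor kp_i\rfloor-4$ and $\lceil kp_i\rceil+32$ of the top $k$ positions, for every pool size and every $\ell$. To our knowledge, the best bounds that follow from earlier work grow logarithmically in one of these two parameters.

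## 1 Introduction

Search systems that rank people decide who is seen by employers. Geyik, Ambler and Kenthapadi [5] proposed re-ranking the results so that every prefix reflects the qualified pool, and deployed this approach in LinkedIn Talent Search. They call a ranking algorithm *feasible* if every group always receives its proportional share of every prefix, rounded down. They prove that their algorithm DetConstSort is feasible, and they recommend post-processing partly because it can run as a separate service.

Their guarantee concerns a list computed once. Suppose instead that a recruiter reads a page, hides the candidates already seen, and repeats the query. The service then receives a smaller pool, and it knows neither the original proportions nor what it has shown. Every page may be feasible for its own pool while the rounding errors add up over the session.

This paper determines how much the service must remember. Throughout, rankers are deterministic and follow score order within each of $\ell\ge2$ disjoint groups, and the pool loses only the candidates shown. The contributions are as follows.

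- **A stateless ranker with constant error.** It misses the minimum counts of [5] by at most 4 and exceeds the maximum counts by at most 32, for every pool size and every $\ell$ (Theorem 3.2). The four algorithms of [5], restarted on each page, can have error linear in the pool size (Proposition 3.1).
- **A lower bound for stateless rankers.** For every fixed page size, the worst-case shortfall over pools of all sizes is at least $2-1/\ell$, so no stateless ranker is feasible (Theorem 4.1). This extends a tight planar bound of $3/2$ from digital geometry [7].
- **The memory needed for feasibility.** For a fixed page size and pools of all sizes, it is $\ell\log_2\ell\pm O(\ell)$ bits. For shortfall $1+\varepsilon$ with $0\le\varepsilon\le1$, it is $\ell\log_2\frac1{\varepsilon+1/\ell}\pm O(\ell)$ bits (Corollary 4.3).

We set up the model in §2, give the algorithms in §3, and state the lower bounds in §4. Earlier work is compared in §5, and §6 lists what remains open. The proofs of the theorems are in the appendix.

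## 2 Measuring Representation over a Session

### 2.1 Intuition

A recruiter experiences the successive pages as one list. We therefore judge their concatenation against the pool with which the session began. This is the choice of desired distribution that [5] associates with equal opportunity. The ranker may inspect the remaining pool freely. Everything else it knows about the session, including the page number, counts as memory.

### 2.2 Rankers and Measures

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\ell$, $P$ | Number of groups and page size |
| $y$, $n$ | Group counts and size of the initial pool |
| $p=y/n$ | Desired distribution |
| $x$, $t=\lvert x\rvert$ | Group counts and size of the remaining pool |
| $\mathrm{count}_k(i)$ | Members of group $i$ among the first $k$ shown |

**Definition 2.1.** A *ranker with $M$ states* has a set of $M$ states and a fixed start state. Given the remaining pool, with its scores, and the current state, it deterministically outputs an ordered page of $\min(P,t)$ candidates and a new state. The page is then removed from the pool. Members of the same group are shown in decreasing order of score. The ranker is *stateless* if $M=1$.

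A ranker with page size 1 can be iterated to serve any page size with the same states. We therefore describe our algorithms for $P=1$.

**Definition 2.2.** The *shortfall* of a ranker is the supremum of $kp_i-\mathrm{count}_k(i)$ over all initial pools, all groups $i$ and all $k\le n$. The ranker is *feasible* if $\mathrm{count}_k(i)\ge\lfloor kp_i\rfloor$ always holds.

A feasible ranker has shortfall at most 1. If the pool $x$ remains after $k=n-t$ positions, then
$$kp_i-\mathrm{count}_k(i)=x_i-tp_i. \tag{1}$$
A session is thus a lattice path from $y$ to the origin, and it should stay close to the straight segment.

## 3 Page-by-Page Ranking Algorithms

### 3.1 Baseline: Restarting on Every Page

**Proposition 3.1.** *Run DetGreedy, DetCons, DetRelaxed or DetConstSort [5] afresh on each page, with the distribution of the remaining pool as its target. For every $m\ge1$ there is a two-group pool of size $n=2(P+1)m$ on which one group falls $n/(4P+4)$ below its share.*

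*Proof.* Take $m$ minority candidates, all scored below the majority. Suppose their current share is $\mu<1/(P+1)$. Their minimum count is then zero up to position $P+1$.

DetGreedy fills the page with the majority because of its scores. DetCons and DetRelaxed do so because $k/(1-\mu)<P+1<1/\mu$ for $k\le P$. DetConstSort inserts $P$ majority candidates first and never moves a lower score ahead of them.

The condition on $\mu$ holds while $t>n/2$. So the minority receives none of the first $n/2$ positions, although its share of them is $m/2$. ∎

### 3.2 A Stateless Algorithm with Constant Error (DetStateless)

We give each group a *rate* $\sigma_i$. It is a promise that when $s$ candidates remain, at most $\lceil\sigma_is\rceil$ of them will belong to group $i$. Rates are taken from a coarse grid, so that they can be read back from the remaining pool. The grid spacing at size $t$ is $h_t=2^{\,2-\lceil\log_2t\rceil}$. It satisfies
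$$th_t\le4,\qquad\text{and for } t\ge2,\qquad (t-1)h_t\ge2,\quad h_{t-1}\in\{h_t,2h_t\}. \tag{2}$$

The difficulty is that any pool can start a session. The promises read from such a pool may be impossible to keep, because many groups may fall due at once. We deal with this by guessing how large the pool once was.

For a pool $x$ of size $t\ge1$ and an integer $N\ge t$, let $\sigma_i(x,N)$ be the least multiple $\sigma_i$ of $h_t$ with
$$\sigma_it>x_i-1\qquad\text{and}\qquad\sigma_iN\ge x_i. \tag{3}$$
Call a vector $\sigma\ge0$ *safe at $x$* if
$$\sum_i\min\bigl(x_i,\lceil\sigma_is\rceil\bigr)\ge s\qquad\text{for }s=1,\dots,t. \tag{4}$$
Increasing $\sigma$ preserves safety.

The vectors $\sigma(x,N)$ are coordinatewise nonincreasing in $N$, so they form a finite chain. Its largest member $\sigma(x,t)$ is $x/t$ rounded up to the grid. This member is safe, since the $i$-th term of (4) is at least $x_is/t$. Let $\sigma^*(x)$ be the *least safe member* of the chain.

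To limit over-representation we use two roundings. Let $A_h(a)$ be the largest element of $4h\mathbb Z$ that is at most $a$. Let $B_h(a)$ be the largest element of $2h+4h\mathbb Z$ that is at most $a$.

> **Algorithm 1 (DetStateless): one position, given a pool $x$ of size $t\ge1$**
>
> 1. Set $\sigma:=\sigma^*(x)$ and $h:=h_t$.
> 2. Set $R:=A_h$ if $\sum_iA_h(\sigma_i)\le1$, and $R:=B_h$ otherwise. The *guard* of group $i$ is $g_i:=\max(0,R(\sigma_i))$.
> 3. Call group $i$ *behind* if $x_i>\sigma_i(t-1)$.
> 4. If some group is behind, choose a group $j$ that maximizes $(x_j-1)/\sigma_j$ among those behind.
> 5. Otherwise choose any group $j$ with $x_j>g_j(t-1)$, for example the one whose next candidate has the highest score.
> 6. Show the best remaining candidate of group $j$.

Step 4 serves the promise that falls due first. The key property is that recomputing $\sigma^*$ never loosens a promise, except by rounding when the grid becomes coarser.

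**Theorem 3.2.** *DetStateless is a well-defined stateless ranker that uses $O(\ell^2t)$ arithmetic operations per position. For every $\ell$, every initial pool, every group $i$ and every $k\le n$,*
$$\lfloor kp_i\rfloor-4\le\mathrm{count}_k(i)\le\lceil kp_i\rceil+32.$$
*This holds however the choices in steps 4 and 5 are made.*

The proof is in §A.1.

### 3.3 A Feasible Algorithm with Bounded State

Storing $y$ takes $O(\ell\log n)$ bits. It is enough to store the few binary digits of each $p_i$ that the remaining pool leaves undetermined.

**Theorem 3.3.** *Let $\ell\ge2$, $0\le\varepsilon\le1$ and $\eta=\varepsilon+1/(2\ell-2)$. Some ranker with at most $1+(4/\eta+3)^\ell$ states always satisfies $|\mathrm{count}_k(i)-kp_i|<1+\varepsilon$. In particular, $(8\ell)^\ell$ states suffice for $\lfloor kp_i\rfloor\le\mathrm{count}_k(i)\le\lceil kp_i\rceil$.*

The proof is in §A.2.

## 4 Lower Bounds and Their Consequences

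In this section $\ell\ge2$ and $P\ge1$ are fixed. Rankers are as in Definition 2.1 and must handle pools of every size. Their running time is unrestricted.

### 4.1 Stateless Rankers

**Theorem 4.1.** *Every stateless ranker has shortfall at least $2-1/\ell$. In particular, none is feasible.*

The proof is in §A.4. For $\ell=2$ the bound is attained by the construction of [7].

### 4.2 Rankers with State

**Theorem 4.2.** *If a ranker with $M$ states has shortfall at most $1+\varepsilon$, where $\varepsilon\ge0$, then*
$$M\ge\frac{(\ell-1)!}{(1+\ell\varepsilon)^{\ell-1}}.$$
*In particular, a feasible ranker has at least $(\ell-1)!$ states.*

The proof is in §A.5. Put $a=1/(\varepsilon+1/\ell)$. Since $(\ell-1)!\ge(\ell/e)^{\ell-1}$, this lower bound is at least $(a/e)^{\ell-1}$. For $\varepsilon\le1$, the upper bound of Theorem 3.3 is at most $(18a)^\ell$. As $a\le\ell$, we obtain the following.

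**Corollary 4.3.** *For $0\le\varepsilon\le1$, the least value of $\log_2M$ among rankers with shortfall at most $1+\varepsilon$ is*
$$\ell\log_2\frac1{\varepsilon+1/\ell}\pm O(\ell).$$
*Among feasible rankers it is $\ell\log_2\ell\pm O(\ell)$. The implied constants are absolute.*

### 4.3 Lessons for System Design

Feasibility of each page says little about a session, and no larger fixed page size removes the need for memory. For the nine combinations of gender and age mentioned in [5], feasibility on all pools needs at least $8!=40320$ states, and 56 bits are enough. A service that accepts a slack of four candidates needs to keep nothing beyond the remaining pool. Since Theorem 3.2 allows arbitrary choices in steps 4 and 5, that service may also update its scores between pages.

## 5 Related Work

Prefix constraints for fair ranking are studied in [2, 5, 13]. These works produce one list from a known input. Ghosh et al. [6] reorder streams so that sliding blocks meet prescribed group counts. In our setting the target distribution is itself lost between requests.

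For a single list, the floor and ceiling constraints are met by the quota method of Balinski and Young [1]. Tijdeman's theorem [12] meets them with a small margin, which Theorem 3.3 uses. Step 4 of Algorithm 1 is earliest-deadline-first scheduling [9], which is also the idea behind DetCons. Using rationally independent proportions to force large deviations is familiar from the chairman assignment problem (see [11]). Lemma A.2 is a version of that argument, and the merging and covering arguments built on it are, to our knowledge, new. Drawing a uniformly random remaining candidate is also stateless. This is Moulin's proportional random rationing [10], whose deviations can have order $\sqrt n$.

The closest results come from digital geometry. A stateless ranker with $P=1$ that looks only at group counts is a spanning tree of monotone lattice paths to the origin. Such trees are called *weak consistent digital rays*. Chun et al. [4] construct them with error $O(\log n)$ in every dimension, with the further property that every path can be prolonged. Chiu et al. [3] introduced the weak notion and obtained error $5/2$ in the plane. Gibson-Lopez and Zamarripa [7] showed that the optimal planar error is $3/2$. Our nested grids are similar in spirit to the dyadic zones of their construction.

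One can apply the planar rule of [7] at every node of a balanced binary tree of groups. Each level adds at most $3/2$ to the error, which gives $\frac32\lceil\log_2\ell\rceil$. This is the best bound independent of $n$ that we can derive from earlier work. Theorem 3.2 removes the dependence on $\ell$. Its shortfall bound of 5 is smaller for all $\ell\ge9$, while its two-sided bound is smaller only for very large $\ell$.

With choices made by group index, Theorem 3.2 also gives weak consistent digital rays whose $L_\infty$ error is bounded by one constant in all dimensions. We know of no earlier result of this kind, and of no earlier bound like Theorem 4.2.

## 6 Conclusion

For deterministic page-by-page rankers in our model, the guarantee of [5] costs $\ell\log_2\ell\pm O(\ell)$ bits on pools of unbounded size. Relaxing it by four candidates removes the cost entirely.

We have not determined the optimal stateless shortfall for $\ell\ge3$. It lies between $2-1/\ell$ and 5. Our lower bounds use pools that may be very large compared with $\ell$, so less memory might suffice for pools of polynomial size. Pools that gain or lose other candidates during a session are a further direction.

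## A Appendix

Inequalities between vectors are coordinatewise.

### A.1 Proof of Theorem 3.2

**The algorithm is well defined.** A group that is behind is nonempty, so its rate is positive by (3). Hence step 4 makes sense.

For step 5 we show that $\sum_ig_i\le1$. Write $\sigma_i=mh$. Since $\sigma\le\sigma(x,t)$, we have $(m-1)h<x_i/t$. If $m\le1$, both possible guards of group $i$ are zero. If $m\ge2$, they are the two largest even multiples of $h$ not exceeding $mh$, and their sum is at most $2(m-1)h$. In each case the two possible guards sum to at most $2x_i/t$.

The totals under $A_h$ and $B_h$ therefore add up to at most 2, and step 2 selects a total of at most 1. Thus $\sum_ig_i(t-1)<t=\sum_ix_i$, and step 5 has a valid choice.

Since $g\le\sigma$, the group chosen in either step satisfies
$$x_j>g_j(t-1)\ge0. \tag{5}$$

**Running time.** Each $\sigma_i(x,N)$ lies strictly between $(x_i-1)/t$ and $x_i/t+h_t$, so it takes at most two values as $N$ varies. If it takes two, it switches to the smaller value $a$ at $N=\lceil x_i/a\rceil$. The chain thus has at most $\ell+1$ members, and each can be tested against (4) in $O(\ell t)$ operations.

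**Lemma A.1.** *Let $t\ge2$, and let $x'$ be the pool after one step from $x$. Then $\sigma^*(x')$ is at most $\sigma^*(x)$ rounded up to multiples of $h_{t-1}$.*

*Proof.* Let $j$ be the chosen group and $t'=t-1$. Write $\sigma=\sigma^*(x)=\sigma(x,N)$, and put $\tau=\sigma(x',N)$ with the same $N$. It suffices to prove:

- (a) $\tau$ is safe at $x'$;
- (b) $\sigma_it'>x'_i-1$ for every $i$.

Indeed, (a) gives $\sigma^*(x')\le\tau$. By (b) and $\sigma_iN\ge x'_i$, the rounded-up $\sigma$ satisfies (3) at $x'$, so it is at least $\tau$.

For $i\ne j$ we have $x'_i=x_i$. Then $\tau_i$ is a multiple of $h_t$ that satisfies (3) at $x$. Hence
$$\tau_i\ge\sigma_i\qquad(i\ne j). \tag{6}$$

*Case 1: some group is behind.* We first show that $\sigma$ is safe at $x'$. Fix $s\le t'$. If $\sigma_js\le x_j-1$, the sum in (4) is the same for $x'$ as for $x$, so it is at least $s$.

Otherwise the choice of $j$ gives $\sigma_is>x_i-1$ for every group $i$ that is behind. The term of such a group equals $x'_i$. Every other group has $\sigma_i\ge x'_i/t'$. So for every $i$ the $i$-th term is at least $x'_is/t'$, and the sum is at least $s$.

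Safety at $s=t'$ forces $\lceil\sigma_it'\rceil\ge x'_i$ for all $i$, which is (b). Because $j$ is behind, (3) and (2) give
$$\tau_jt'>x_j-2>\sigma_jt'-2\ge(\sigma_j-h_t)t'.$$
Both $\tau_j$ and $\sigma_j$ are multiples of $h_t$, so $\tau_j\ge\sigma_j$. With (6) we get $\tau\ge\sigma$, and (a) follows.

*Case 2: no group is behind.* Now $\sigma_it'\ge x_i\ge x'_i$ for all $i$, which gives (b). Consider (4) for $\tau$ at $x'$, with $1\le s\le t'$. By (6), each term with $i\ne j$ is at least $x'_is/t'$. By (3),
$$\tau_js>(x'_j-1)s/t'\ge x'_js/t'-1,$$
so the $j$-th term exceeds $x'_js/t'-1$. The sum is an integer greater than $s-1$, which proves (a). ∎

**Minimum representation.** Initially $\sigma^*(y)\le\sigma(y,n)$, which is $p$ rounded up to multiples of $h_n$. The grids are nested. By Lemma A.1 and induction, at size $t$ the vector $\sigma^*(x)$ is at most $p$ rounded up to multiples of $h_t$. By (3) and (2),
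$$x_i<\sigma_i^*(x)\,t+1<tp_i+th_t+1\le tp_i+5.$$
By (1), $\mathrm{count}_k(i)>kp_i-5$, so $\mathrm{count}_k(i)\ge\lfloor kp_i\rfloor-4$. The case $t=0$ is trivial.

**Maximum representation.** While the spacing $h$ stays the same, Lemma A.1 shows that $\sigma^*$ does not increase. So once step 2 selects $A_h$, it keeps doing so until the spacing changes. The roundings used in a session therefore occur in the order
$$B_{h_n},\ A_{h_n},\ B_{2h_n},\ A_{2h_n},\ \dots, \tag{7}$$
with possible omissions and consecutive repetitions.

Fix a group $i$. Suppose it is chosen at sizes $t_1>t_2>\cdots$. At size $t_r$, let $\rho_r$ be its rate, $R_r$ the rounding in use, and $a_r$ its guard. Let $a_0$ be the largest multiple of $2h_n$ that is at most $p_i$. We claim that $\rho_r\ge a_{r-1}$.

For $r=1$, (3) gives $\rho_1n\ge\rho_1t_1>y_i-1$. Hence $\rho_1>p_i-1/n\ge a_0-h_n$. Both $\rho_1$ and $a_0$ are multiples of $h_n$, so the claim holds.

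For $r\ge2$, put $t=t_{r-1}\ge2$, and let $x_i$ be the group's count at size $t$. Its count at size $t_r$ is $x_i-1$. By (3), (5) and (2),
$$\rho_r(t-1)\ge\rho_rt_r>x_i-2>a_{r-1}(t-1)-2\ge(a_{r-1}-h_t)(t-1).$$
Both $\rho_r$ and $a_{r-1}$ are multiples of $h_t$, so the claim holds again.

It follows that $a_r\ge R_r(a_{r-1})$. Each rounding is monotone and idempotent, and never increases its argument. So $a_r$ is at least the result of applying to $a_0$ the whole sequence (7) up to $A_h$, where $h=h_{t_r}$.

For any spacing $b$, the map $A_b\circ B_b$ sends a multiple of $2b$ to a multiple of $4b$ and lowers it by at most $4b$. Therefore
$$a_r>p_i-2h_n-4(h_n+2h_n+\dots+h)>p_i-8h.$$

Consider any size $s\le t_r-1$ at which the group has been chosen exactly $r$ times. By (5) and (2), its remaining count exceeds
$$a_r(t_r-1)-1\ge p_i(t_r-1)-33\ge p_is-33.$$
Before the group is first chosen, its count is $y_i\ge p_is$. By (1), $\mathrm{count}_k(i)<kp_i+33$, so $\mathrm{count}_k(i)\le\lceil kp_i\rceil+32$. ∎

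### A.2 Proof of Theorem 3.3

Let $\delta=1/(2\ell-2)$. Tijdeman's theorem [12] states that for every distribution $p$ on $\ell\ge2$ groups, some sequence of groups has $|\mathrm{count}_k(i)-kp_i|\le1-\delta$ for all $i$ and $k$. For $p=y/n$, its counts at $k=n$ must equal $y$. So there is a path of pools from $y$ to $0$ with $|x_i-tp_i|\le1-\delta$ throughout.

For $t\ge1$, let $b_t$ be the least number of the form $2^j$, $j\in\mathbb Z$, that is at least $t/\eta$. Put $q_i(t)=\lfloor b_tp_i\rfloor/b_t$. Then $0\le tp_i-tq_i(t)<\eta$, and $q(t)$ determines $q(s)$ for all $s\le t$.

Call a pool $x$ of size $t$ *admissible* if it is empty or if
$$-(1-\delta)\le x_i-tq_i(t)<1-\delta+\eta\qquad\text{for all }i. \tag{8}$$
Every pool on Tijdeman's path is admissible. Every admissible pool satisfies $|x_i-tp_i|<1-\delta+\eta=1+\varepsilon$.

The ranker maintains the invariant that some path of admissible pools leads from the current pool to $0$, and it takes the first step of such a path. For this it needs only $x$ and $q(t)$. In the start state it computes $q(n)$ from the pool.

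Later, given $x$, (8) confines the integer $b_tq_i(t)$ to a known interval of length at most $(2+\eta)b_t/t<4/\eta+2$. The state records, for each $i$, the position of this integer among the at most $4/\eta+3$ integers of the interval. This gives the stated number of states. For $\varepsilon=0$ it is $1+(8\ell-5)^\ell\le(8\ell)^\ell$. ∎

### A.3 Preparation for the Lower Bounds

For each group, fix an infinite sequence of candidates with increasing scores. We use only pools that consist of the first $x_i$ candidates of each sequence. Removing a page preserves this form, so a pool is determined by its count vector. All pool sizes below are multiples of $P$.

Fix a positive probability vector $\omega$ such that $1,\omega_1,\dots,\omega_{\ell-1}$ are linearly independent over $\mathbb Q$. The *offset* of a pool is $o(x)=x-|x|\omega$. Its coordinates sum to zero.

Suppose the ranker has shortfall at most $D$, and the pool $z$ occurs in the session started at $y$. Then
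$$-\ell D\le o_i(z)-\frac{|z|}{|y|}\,o_i(y)\le D. \tag{9}$$
The upper bound follows from (1). The lower bound holds because the middle expressions sum to zero over $i$.

Fix $0<\eta<1$. By Kronecker's theorem [8], the multiples of $P(\omega_1,\dots,\omega_{\ell-1})$ are dense in the torus $(\mathbb R/\mathbb Z)^{\ell-1}$. So there is an $H$ such that any $H$ consecutive multiples meet every open cube of side $\eta$. Call $H$ consecutive multiples of $P$ a *window*, and put $\lambda=(\ell-1)(1-\eta)$.

**Lemma A.2.** *Let $r\in\{1,2\}$, and suppose a family of pools contains $r$ distinct pools of each size in a window. If all their offsets are at most $u$, then $\sum_iu_i\ge\lambda+r-1$. If all their offsets are at least $v$, then $\sum_iv_i\le-(\lambda+r-1)$.*

*Proof.* Choose $s$ in the window so that $s\omega_i+u_i$ has fractional part above $1-\eta$ for all $i<\ell$. Put $b_i=\lfloor s\omega_i+u_i\rfloor$ for all $i\le\ell$. Then $\sum_ib_i\le s+\sum_iu_i-\lambda$.

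The $r$ distinct pools of size $s$ are all at most $b$, so $\sum_ib_i\ge s+r-1$. This proves the first statement. The second follows in the same way, with ceilings and with fractional parts in $(0,\eta)$. ∎

### A.4 Proof of Theorem 4.1

Let a stateless ranker have finite shortfall $D$. We first find two sessions that stay apart for a whole window and then merge.

Fix a size $t\ge HP$. For $n$ large enough, there are more than $(2\ell D+3)^\ell$ pools $y$ of size $n$ with $\|o(y)\|_\infty\le n/t$ whose pairwise $L_\infty$ distances exceed $HP$. By (9), every pool $z$ of size at least $t$ in their sessions satisfies
$$\|o(z)\|_\infty\le\frac{|z|}t+\ell D\le(1+\ell D)\frac{|z|}t. \tag{10}$$
At most $(2\ell D+3)^\ell$ pools of size $t$ satisfy (10). So two of the sessions meet. Let $T\ge t$ be the largest size at which they agree.

One page changes the distance between two sessions by at most $P$. Hence $T+HP\le n$, and the two sessions have distinct pools at each of the sizes $T+P,\dots,T+HP$. Let $v$ be the coordinatewise minimum of the offsets of these $2H$ pools.

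The ranker is stateless, so the sessions coincide from size $T$ on. Let $u$ be the coordinatewise maximum of their offsets at the sizes $T,T-P,\dots,T-(H-1)P$.

Lemma A.2 gives $\sum_i(u_i-v_i)\ge2\lambda+1$. So there are a group $i$, a pool $z$ in the earlier window and a pool $x$ in the later window with
$$o_i(x)-o_i(z)\ge\frac{2\lambda+1}\ell.$$

A new session started at $z$ also passes through $x$, again because the ranker is stateless. Apply (9) to this session, and use (10) and $|z|-|x|\le2HP$:
$$D\ge o_i(x)-o_i(z)+\frac{|z|-|x|}{|z|}\,o_i(z)\ge\frac{2\lambda+1}\ell-\frac{2HP(1+\ell D)}t.$$
Letting $t\to\infty$ and then $\eta\to0$ gives $D\ge(2\ell-1)/\ell$. ∎

### A.5 Proof of Theorem 4.2

Put $D=1+\varepsilon$ and $D'=D+(\ell+1)\eta$. Identify the hyperplane $\sum_ic_i=0$ with $\mathbb R^{\ell-1}$ through the first $\ell-1$ coordinates. Let $Q$ be the cube $[0,W]^{\ell-1}$ in this hyperplane. Take a size $t$ that is large in terms of $W$, $H$, $P$, $\ell$ and $\eta$. We will cover $Q$ by small simplices, one for each reachable pair of a pool of size $t$ and a state.

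Let $c\in Q$. By the choice of $H$, there is a size $n\in\{t,t+P,\dots,t+(H-1)P\}$ such that $n\omega_i+c_i$ is within $\eta$ of an integer $y_i$ for every $i<\ell$. Put $y_\ell=n-\sum_{i<\ell}y_i$. Since $t$ is large, $y$ is a nonnegative vector, and $\|o(y)-c\|_\infty\le\ell\eta$.

Run the session from $y$. Let $\gamma$ be its pair of pool and state at size $t$. For the pools $z$ of sizes $t,t-P,\dots,t-(H-1)P$, the ratio $|z|/n$ lies between $1-2HP/t$ and 1. So for large $t$, uniformly in $c\in Q$, (9) gives
$$o_i(z)\le c_i+D'\qquad\text{for all }i. \tag{11}$$

These $H$ pools are determined by $\gamma$ alone. Let $u(\gamma)$ be the coordinatewise maximum of their offsets. By (11), $c$ lies in the simplex
$$\Delta_\gamma=\Bigl\{c':\ \sum_ic'_i=0,\quad c'_i\ge u_i(\gamma)-D'\text{ for all }i\Bigr\}.$$
By Lemma A.2, its volume is
$$\frac{\bigl(\ell D'-\sum_iu_i(\gamma)\bigr)^{\ell-1}}{(\ell-1)!}\le\frac{(\ell D'-\lambda)^{\ell-1}}{(\ell-1)!}.$$

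It remains to count the pairs $\gamma$. Let $x$ be the pool in $\gamma$. The coordinates of $o(x)-c$ sum to zero and are at most $D'$, so they are at least $-\ell D'$. Hence $o_i(x)\in[-\ell D',W+D']$ for $i<\ell$. There are at most $(W+(\ell+1)D'+1)^{\ell-1}$ such pools of size $t$, and each occurs with at most $M$ states.

The simplices cover $Q$, so
$$W^{\ell-1}\le M\,\bigl(W+(\ell+1)D'+1\bigr)^{\ell-1}\,\frac{(\ell D'-\lambda)^{\ell-1}}{(\ell-1)!}.$$
Let $W\to\infty$ and then $\eta\to0$. Since $\ell D'-\lambda\to1+\ell\varepsilon$, we obtain $M(1+\ell\varepsilon)^{\ell-1}\ge(\ell-1)!$. ∎
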